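# Cheapest Counterexamples to Certain Answers: A Trichotomy for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A database that violates its primary keys has many repairs, and a Boolean query $q$ is certain if all of them satisfy it. When $q$ is not certain, some repair is a counterexample. We study the problem $\mathsf{CHEAPEST}(q)$ of finding a counterexample of minimum total cost, where every fact has a cost. We classify its data complexity for every self-join-free Boolean conjunctive query $q$. The problem is either solvable in polynomial time, or APX-complete, or not approximable within any constant factor unless $\mathsf{P}=\mathsf{NP}$. The applicable case can be determined from $q$ in polynomial time. The same criterion separates polynomial time from NP-hardness for the problem of falsifying $q$ by changing as few facts of a given repair as possible.

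The main algorithmic ingredient is of independent interest. For every fixed $k$, we find in polynomial time a cheapest assignment that avoids a list of forbidden partial assignments of size at most $k$, provided that any two of them that share a variable are contradictory.

## 1 Introduction

In a database that violates its primary keys, the facts of a relation that share a key value form a *block*. A *repair* keeps one fact from each block. The problem $\mathsf{CERTAINTY}(q)$ asks whether a Boolean query $q$ holds in all repairs. For self-join-free conjunctive queries, Koutris and Wijsen [15] proved that this problem is in $\mathsf{FO}$, or in $\mathsf{P}$ and $\mathsf{L}$-hard, or $\mathsf{coNP}$-complete, according to the cycles in the *attack graph* of $q$.

A negative answer says only that some repair falsifies $q$. We call such a repair a *counterexample*. Counterexamples are not all equally worrying. Suppose that a cleaning tool has chosen a repair in which $q$ holds. It matters whether $q$ fails after one of the tool's decisions is reversed, or only after a thousand are. This suggests the following problem.

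> **Problem:** $\mathsf{CHEAPEST}(q)$
> **Input:** a database $\mathbf{db}$, and a cost in $\mathbb N$ for each fact, written in binary
> **Output:** a counterexample of minimum total cost, or the statement that none exists

The query is fixed, so we study data complexity. If costs represent negative logarithms of probabilities, the output is a most probable repair in which $q$ fails. If the facts of a given repair cost $0$ and all other facts cost $1$, the output is a counterexample nearest to that repair. We call this special case $\mathsf{NEAREST}(q)$.

The methods for $\mathsf{CERTAINTY}(q)$ do not account for costs. The algorithm of [15] dissolves so-called Markov cycles. In doing so, it discards parts of the database that can be repaired without contributing to $q$, and never needs to compare the ways of repairing them. For $\{R(\underline x,y),S(\underline y,z),T(\underline z,x)\}$, that comparison is already a nontrivial problem: choose one outgoing arc at every vertex of a tripartite digraph, at minimum cost, without closing a triangle.

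We prove the following results.

- For every self-join-free Boolean conjunctive query $q$, the problem $\mathsf{CHEAPEST}(q)$ is solvable in polynomial time, or APX-complete, or not approximable within any constant factor unless $\mathsf P=\mathsf{NP}$ (Theorem 1). Two syntactic obstructions determine the case. They are *converging attacks*, which we introduce, and *triads*, which we adapt from the study of resilience [9].
- For the same class of queries, $\mathsf{NEAREST}(q)$ is solvable in polynomial time if $q$ has neither obstruction, and is NP-hard otherwise (Corollary 1).
- Cheapest solutions of *exclusive* constraint systems of fixed width can be found in polynomial time (Theorem 5). These systems are the weighted problems behind weak attack cycles. In particular, one can find a cheapest choice of one outgoing arc per vertex that avoids any given list of directed cycles of bounded length.

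The new tractability boundary cuts across the old one. For the three-atom query above, certainty is not first-order expressible, yet a cheapest counterexample can be found in polynomial time. For $\{R(\underline x,y),S(\underline y,0)\}$, certainty is first-order expressible, yet a cheapest counterexample is as hard to approximate as a minimum set cover.

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the two obstructions and states the trichotomy. Section 5 proves the lower bounds and Section 6 gives the algorithms. The proofs of several supporting lemmas are in the appendix.

## 2 Related Work

Consistent query answering originates in [2]. The trichotomy of [15] was later sharpened to logarithmic space in its middle case [16]. Figueira et al. [8] gave a single fixpoint algorithm for all its tractable cases, and Hannula [12] recently studied combined complexity. These works address the decision problem. Kolaitis et al. [13] minimize the semiring value of a query over all repairs, which is a different objective from ours. Optimal repairs [17] involve costs but no query. Most probable databases subject to a query or a constraint have been studied for independent tuples [5, 10], whereas the facts of a block exclude one another.

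The closest optimization problem is *resilience*: delete as few facts as possible from a consistent database so that a query becomes false. Freire et al. [9] classified it for self-join-free conjunctive queries, also under functional dependencies, using triads and the flow method of [19]. Makhija and Gatterbauer [18] treated bag semantics, where deletions have weights, and gave constant-factor approximations. Weighted resilience can be expressed as $\mathsf{CHEAPEST}(q)$ for queries without any attack. The triad reduction in Section 5 and Lemma 8 adapt these known arguments to our setting. Our contribution is the treatment of attacks.

Exclusive systems are instances of the Lovász local lemma of the kind called *extremal*. Guo, Jerrum, and Liu [11] sample their solutions exactly, but the expected running time can be exponential. Width two reduces to bipartite matching, and is related to the use of claw-free graphs for two-atom queries in [14]. We know of no earlier polynomial-time optimization algorithm for arbitrary fixed width. Ours builds nested clusters in the manner of Edmonds' branching algorithm [7].

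## 3 Preliminaries

**Databases and repairs.** We use the data model of [15]. Every relation name has a primary key, whose positions we underline. It also has a *mode*, $i$ or $c$. A set of facts is *consistent* if no two of its facts have the same relation name and key value. Relations of mode $c$ are required to be consistent in every input. Readers who prefer the plain model may take all modes to be $i$.

**Queries and embeddings.** A *query* is a finite set $q$ of atoms with distinct relation names, read as a Boolean conjunctive query. Atoms may contain constants. We write $\mathsf{vars}(F)$ for the variables of an atom $F$, and $\mathsf{key}(F)$ for those in its key positions. An *embedding* of $q$ in a set $\mathbf s$ of facts is a valuation $\theta$ of $\mathsf{vars}(q)$ with $\theta(q)\subseteq\mathbf s$. We assume that databases contain only relations of $q$.

**Closures.** A set $W$ of variables is *closed under* $F$ if $\mathsf{key}(F)\subseteq W$ implies $\mathsf{vars}(F)\subseteq W$. It is *closed* if it is closed under all atoms of $q$. The closure of $U$ under $q_0\subseteq q$ is the least superset of $U$ closed under all atoms of $q_0$. We write $\mathsf{cl}(U)$ for the closure under $q$. We often use the following immediate fact: two embeddings of $q_0$ in one consistent set that agree on $U$ also agree on the closure of $U$ under $q_0$.

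**Components.** Two variables are *adjacent* if they occur in a common atom. A *$W$-component* is a connected component of the graph induced on $\mathsf{vars}(q)\setminus W$. An atom *meets* a set of variables if one of its variables belongs to the set. An atom meets at most one $W$-component.

**Approximation.** A $\rho$-approximation algorithm runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum, or correctly reports that there is no solution.

## 4 Converging Attacks and Triads

**Definition 1.** An atom is *active* if it has mode $i$ and one of its non-key positions holds a constant or a variable that occurs at least twice in $q$. All other atoms are *passive*.

The choice made in a block of a passive atom has no influence on the truth of $q$. For an active atom $F$, define:

- $F^{+}$, the closure of $\mathsf{key}(F)$ under $q\setminus\{F\}$;
- $F^{\boxplus}=\mathsf{cl}(\mathsf{key}(F))$;
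- $A_F$, the $F^+$-component that $F$ meets, or $\emptyset$ if there is none.

An active atom $F$ *attacks* another active atom $G$ if $G$ meets $A_F$. This is the attack graph of [15] restricted to active atoms. Passive atoms attack no atom in that graph, so the restriction retains all cycles. The attack is *weak* if $\mathsf{key}(G)\subseteq F^\boxplus$. A cycle is *strong* if one of its attacks is not weak. For costs, the opposite inclusion is the relevant one.

**Definition 2.** An attack from $F$ to $G$ is *converging* if $\mathsf{key}(F)\not\subseteq G^{\boxplus}$.

Intuitively, many $F$-blocks can then direct their choices to one $G$-block, and share the cost of changing it.

**Definition 3.** Three distinct active atoms $F_1,F_2,F_3$ form a *triad* if, for each $j$, the two atoms other than $F_j$ meet a common $F_j^{\boxplus}$-component.

Both conditions can be tested in time polynomial in the size of $q$.

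**Theorem 1 (Trichotomy).** *Let $q$ be a self-join-free Boolean conjunctive query.*

1. *If $q$ has no converging attack and no triad, then $\mathsf{CHEAPEST}(q)$ is solvable in polynomial time.*
2. *If $q$ has no converging attack but has a triad, then $\mathsf{CHEAPEST}(q)$ has a constant-factor approximation algorithm and is APX-hard.*
3. *If $q$ has a converging attack, then $\mathsf{CHEAPEST}(q)$ has no constant-factor approximation algorithm unless $\mathsf P=\mathsf{NP}$, even for costs in $\{0,1\}$.*

**Corollary 1.** *Let $q$ be a self-join-free Boolean conjunctive query. Then $\mathsf{NEAREST}(q)$ is solvable in polynomial time if $q$ has no converging attack and no triad, and is NP-hard otherwise.*

Both statements follow from Theorems 2, 3, and 4 below.

**Example 1.** In $\{R(\underline x,y),S(\underline y,0)\}$, the attack from $R$ to $S$ is converging. The query $\{R(\underline{x,y},0),S(\underline{y,z},0),T(\underline{z,x},0)\}$ has no attack, but its atoms form a triad. In $\{R(\underline x,y),S(\underline y,z),T(\underline z,x)\}$, every key determines all variables, so neither obstruction is present.

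**Example 2.** Let
$$q=\{U(\underline u,0),\ V(\underline v,0),\ R(\underline{u,v,x},y),\ S(\underline{u,v,y},x),\ T(\underline{u,v,x,y},0)\}.$$
The atoms $R$ and $S$ attack each other and $T$, and there are no other attacks. The keys of these three atoms determine all variables. Hence no attack is converging and none of the three lies in a triad. The query is tractable.

Without converging attacks, the sets $F^\boxplus$ can only grow along attacks, so they are constant on cycles. Strong cycles therefore occur only in the third case of Theorem 1, and they divide that case further.

**Proposition 1.** *If the attack graph of $q$ has no strong cycle, then $\mathsf{CHEAPEST}(q)$ can be approximated within a factor equal to the number of blocks. Otherwise it is NP-hard to decide whether any counterexample exists.*

**Proof.** By [15], $\mathsf{CERTAINTY}(q)$ is in $\mathsf P$ in the first case and $\mathsf{coNP}$-complete in the second. In the first case, use this to find the least $t$ such that some counterexample uses only facts of cost at most $t$. Construct one by fixing blocks one at a time. Its cost is at most $t$ per block, and the optimum is at least $t$. ∎

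We close the section with three elementary lemmas. The third is essentially from [15].

**Lemma 1.** *Let $F$ be an active atom.*

- *(a) If $W$ is closed under an atom $G$, and $G$ meets a $W$-component $P$, then $\mathsf{key}(G)$ intersects $P$. Hence $\mathsf{vars}(q)\setminus P$ is closed under $G$.*
- *(b) If $W$ is closed, then $F^\boxplus\setminus W$ is empty or lies in one $W$-component, which $F$ meets.*
- *(c) $F^\boxplus\setminus F^+\subseteq A_F$.*
- *(d) If $U$ is disjoint from $A_F$ but its closure under some $q_0\subseteq q$ is not, then that closure contains $\mathsf{key}(F)$.*

**Lemma 2 (Splicing).** *Let the valuations $\theta$ and $\mu$ agree on $W$, and let $P$ be a $W$-component or empty. The valuation equal to $\theta$ on $P$ and to $\mu$ elsewhere maps the atoms that meet $P$ as $\theta$ does, and all other atoms as $\mu$ does.*

**Lemma 3 (Exchange).** *Let $\theta$ be an embedding of $q$ in a consistent set $\mathbf s$, and let $G$ be active. Obtain $\mathbf s'$ by deleting $\theta(G)$, or by replacing it with a fact with the same relation name and key value. For every embedding of $q$ in $\mathbf s'$, some embedding of $q$ in $\mathbf s$ agrees with it outside $A_G$.*

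## 5 Intractability Results

Both reductions use valuations with tuples as values, as in the hardness proofs of [9, 15]. Let $P_1,\dots,P_n$ be nonempty connected sets of variables, and let $D_1,\dots,D_n$ be finite sets. For $d\in D_1\times\dots\times D_n$, let $\Theta_d$ map each variable $x$ to a new constant
$$\Theta_d(x)=\langle x,\ (d_j)_{j:\,x\in P_j}\rangle .$$
The fact $\Theta_d(H)$ records exactly those $d_j$ for which $H$ meets $P_j$. Its key value records exactly those $d_j$ for which $\mathsf{key}(H)$ intersects $P_j$. Since each $P_j$ is connected, every embedding of $q$ in a set of such facts equals $\Theta_d$ for a single $d$.

If $H$ is active, a *spoiler* for the fact $\Theta_d(H)$ is obtained by writing a fresh constant in a non-key position where $H$ has a constant or a repeated variable. The spoiler belongs to the same block and is used by no embedding. A repair that chooses it *switches off* the original fact. Below, spoilers cost $1$ and all other facts cost $0$.

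**Theorem 2.** *If $q$ has a converging attack, then $\mathsf{CHEAPEST}(q)$ with costs in $\{0,1\}$ has no constant-factor approximation algorithm unless $\mathsf P=\mathsf{NP}$. Moreover, $\mathsf{NEAREST}(q)$ is NP-hard.*

**Proof.** Let the attack go from $F$ to $G$. Let $P_1$ be the $G^\boxplus$-component that intersects $\mathsf{key}(F)$, and let $P_2=A_F$. Take a set cover instance with universe $D_1$ and a family $D_2$ of sets whose union is $D_1$. The database contains:

- $\Theta_{(u,S)}(F)$ whenever $u\in S$;
- $\Theta_d(H)$ for all $d\in D_1\times D_2$ and all $H\ne F$;
- a spoiler for each of these $G$-facts.

By Lemma 1(a), the relations other than that of $F$ are consistent apart from the spoilers. The key of $F$ intersects $P_1$ but not $P_2$, while $F$ meets $P_2$. So there is one $F$-block per element $u$, and choosing a fact in it means choosing a set that contains $u$. The atom $G$ meets $P_2$ but not $P_1$, so there is one $G$-block per set.

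A repair falsifies $q$ exactly when the $G$-fact of every chosen set is switched off. Counterexamples thus correspond to set covers of the same cost. Set cover has no constant-factor approximation unless $\mathsf P=\mathsf{NP}$ [6].

For $\mathsf{NEAREST}(q)$, add to the family an extra set $S_0$ containing all elements, and give its $G$-fact no spoiler. The given repair chooses $S_0$ in every $F$-block and uses no spoiler. Its distance to a nearest counterexample is $|D_1|$ plus the minimum size of a cover from the original family. ∎

**Theorem 3.** *If $q$ has a triad, then $\mathsf{NEAREST}(q)$ is APX-hard.*

**Proof.** Let $P_j$ be the $F_j^\boxplus$-component met by the other two atoms of the triad. Then $F_j$ does not meet $P_j$, so an $F_j$-fact records the two coordinates other than $d_j$.

Take a simple graph $(W,E)$ of maximum degree three and orient its edges arbitrarily. Put $D_1=E$ and $D_2=D_3=W$. For atoms $H$ outside the triad, include all facts $\Theta_d(H)$. For the triad, include the following facts, for all vertices $w$ and all arcs $e=(u,v)$.

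| Atom | Coordinates | With a spoiler | Without a spoiler |
|---|---|---|---|
| $F_1$ | $(d_2,d_3)$ | $(w,w)$ | $(v,u)$ |
| $F_2$ | $(d_1,d_3)$ | $(e,u)$ | $(e,v)$ |
| $F_3$ | $(d_1,d_2)$ | $(e,v)$ | $(e,u)$ |

By Lemma 1(a), the facts other than spoilers form a consistent set. This is the given repair.

The embeddings are given by $d=(e,u,u)$, $(e,v,u)$, and $(e,v,v)$ for the arcs $e=(u,v)$. The triple $(e,u,v)$ is absent because $(v,u)$ is not an arc. Each embedding uses two facts that can be switched off. For a fixed $e$, these three pairs are the edges of the path
$$F_1(u,u),\quad F_2(e,u),\quad F_3(e,v),\quad F_1(v,v).$$
So counterexamples are the vertex covers of the graph obtained by subdividing each edge twice.

Let $\tau$ be the vertex cover number of $(W,E)$. The optimum is $|E|+\tau\le4\tau$, and a solution of cost $|E|+t$ yields a vertex cover of size at most $t$. This is an L-reduction from vertex cover in graphs of maximum degree three, which is APX-hard [1]. ∎

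## 6 Polynomial Tractability

**Theorem 4.** *Let $q$ be a self-join-free Boolean conjunctive query with no converging attack and at most $m\ge1$ active atoms. Then $\mathsf{CHEAPEST}(q)$ has an $m^{m+1}$-approximation algorithm. If $q$ also has no triad, then $\mathsf{CHEAPEST}(q)$ is solvable in polynomial time.*

**Road map.** Section 6.1 solves exclusive systems and does not refer to databases. Section 6.2 allows blocks to be left empty and settles the case $A_F=\emptyset$ for all active $F$. Section 6.3 eliminates one strong component of the attack graph by solving exclusive systems. Section 6.4 assembles the proof.

### 6.1 Exclusive Systems

A *system* has a finite set $V$ of *cells*, a finite nonempty set of values for each cell, and a cost in $\mathbb N$ for each pair of a cell and one of its values. An *assignment of* $S\subseteq V$ gives a value to each cell of $S$. We view it as a set of pairs, and its cost $c(\cdot)$ is the sum of their costs. Two assignments *overlap* if they have a common cell. They *agree* if they give the same value to every common cell.

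The system also has a list of *patterns*, which are assignments of nonempty sets of cells. A pattern *meets* $X\subseteq V$ if one of its cells is in $X$, and *lies in* $X$ if all of them are. An assignment is *safe* if it includes no pattern. The *width* of the system is the largest number of cells in a pattern.

**Definition 4.** A system is *exclusive* if no two distinct patterns both overlap and agree.

**Theorem 5.** *For every fixed $k$, there is a polynomial-time algorithm that, given an exclusive system of width at most $k$, finds a cheapest safe assignment of $V$ or reports that there is none.*

**Example 3.** Let the cells be the vertices of a digraph, and let the values of a vertex be its outgoing arcs. Each directed cycle is an assignment. Two distinct cycles with a common vertex must leave some common vertex by different arcs. Hence every list of cycles is an exclusive system.

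We make two adjustments to the input. First, give each cell an extra value $\bot$ that occurs in no pattern and costs more than all original pairs together. Now every set of cells has a safe assignment, and the optimum uses $\bot$ only if the original system has no solution. Second, number the pairs $0,\dots,n-1$ and change the cost $c$ of pair $j$ to $2^nc+2^j$. This preserves strict comparisons and gives distinct assignments distinct costs.

**Clusters.** The following procedure builds a nested family of sets of cells, called *clusters*, and a safe assignment $\alpha_C$ of each cluster $C$.

1. Make every singleton a cluster, with its cheapest safe assignment.
2. While the union of the assignments of the maximal clusters includes a pattern $B$, do the following. Make the union $C$ of the maximal clusters that $B$ meets into a new cluster. Call these clusters the *children* of $C$, and call $B$ its *merging pattern*. Choose a safe assignment $\alpha_C$ by one of the two rules below.
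3. Return the union of the assignments of the maximal clusters.

Every new cluster has at least two children, so there are fewer than $|V|$ merges. The result is safe.

Let $S$ be a nonempty subset of a cluster $C$. The maximal clusters contained in $C\setminus S$ partition that set. Let $\tau_{C,S}$ be the union of their assignments. For an assignment $\pi$ of $S$, put
$$\pi^C=\pi\cup\tau_{C,S}.$$
This does not depend on $\alpha_C$. The two rules are as follows.

- **Local rule.** $\alpha_C$ is the cheapest safe assignment of the form $\pi^C$, where $\pi$ assigns between $1$ and $k$ cells.
- **Exact rule.** $\alpha_C$ is the cheapest safe assignment of $C$.

Each run uses one rule throughout. The local rule takes polynomial time. We shall implement each step of the exact rule by polynomially many runs with the local rule.

An assignment $\pi$ of a subset of $X$ is *sealed in* $X$ if no pattern lying in $X$ both overlaps and agrees with $\pi$. Exclusivity gives the following supply of sealed assignments.

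> $(\ast)$ If a pattern $E$ meets $X$ but does not lie in $X$, then the restriction of $E$ to $X$ is sealed in $X$.

Indeed, a pattern in $X$ that overlaps and agrees with this restriction would overlap and agree with $E$.

The *core* of a cluster $C$ is the set of its cells that belong to no cluster $P\subsetneq C$ with $\alpha_P\subseteq\alpha_C$. By definition,
$$\alpha_C=\pi^C\text{ for an assignment $\pi$ of }S\quad\Longrightarrow\quad\mathsf{core}(C)\subseteq S. \tag{1}$$

The core is never empty. To see this, call the clusters $P\subsetneq C$ with $\alpha_P\subseteq\alpha_C$ *clean*, and suppose that they cover $C$. Take a minimal cluster $Q\subseteq C$ that is contained in no clean cluster. It is not a singleton. Each child of $Q$ is contained in a clean cluster that does not contain $Q$, so the child is itself clean. Then $\alpha_C$ includes the merging pattern of $Q$, although $\alpha_C$ is safe.

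Call $C$ *pointed* if every pattern that meets $C$ and agrees with $\alpha_C$ assigns all cells of $\mathsf{core}(C)$. Singletons are pointed.

**Lemma 4.** *Suppose that all clusters properly contained in the cluster $C$ are pointed. If an assignment $\pi$ of a nonempty set $S\subseteq C$ is sealed in $C$, then $\pi^C$ is safe.*

**Proof.** A pattern included in $\pi^C$ cannot meet $S$, since $\pi$ is sealed. It therefore suffices to prove the following claim, by induction on $C$: *for nonempty $S\subseteq C$, no pattern $E$ that meets $C$ and avoids $S$ agrees with $\tau_{C,S}$.* Here $E$ need not lie in $C$.

The claim is vacuous for singletons. Otherwise, let $B$ be the merging pattern of $C$, and suppose that $E$ violates the claim. On a child $P$ that intersects $S$, the assignment $\tau_{C,S}$ is $\tau_{P,S\cap P}$. By induction, $E$ meets no such child. At least one such child exists and $B$ meets it, so $E\ne B$.

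On every other child $P$, both $E$ and $B$ agree with $\alpha_P$. Thus $E$ and $B$ agree. The pattern $E$ meets one of these children, and so does $B$. That child is pointed, so both patterns assign its nonempty core. Hence they overlap, contrary to exclusivity. ∎

Taking $\pi=\{(v,\bot)\}$ shows that the local rule has a safe candidate whenever the earlier clusters are pointed.

**Lemma 5.** *Under either rule, every cluster is pointed.*

**Proof.** We first show that
$$c(\alpha_P)\le c(\alpha_C|_P)\qquad\text{for all clusters }P\subseteq C. \tag{2}$$
This is clear under the exact rule, and when $P$ is a singleton. Under the local rule, use induction on $C$ and write $\alpha_C=\pi^C$, where $\pi$ assigns $S$. If $P$ intersects $S$, then $\alpha_C|_P=(\pi|_{S\cap P})^P$ was a safe candidate for $\alpha_P$. Otherwise $P$ is contained in a cluster $P'\subsetneq C$ with $\alpha_{P'}\subseteq\alpha_C$, and induction applies.

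Now let $C$ be a new cluster, and assume that the earlier ones are pointed. Let $E$ meet $C$ and agree with $\alpha_C$. Since $\alpha_C$ is safe, $E$ does not lie in $C$. Let $\pi$ be the restriction of $E$ to $C$. By $(\ast)$ and Lemma 4, $\pi^C$ is safe. By (2), it costs no more than $\alpha_C$. It is a candidate under either rule, so $\pi^C=\alpha_C$. By (1), $E$ assigns the whole core. ∎

Call an assignment $z$ of $V$ *peelable* if every nonempty $X\subseteq V$ has a nonempty subset $S$ with $|S|\le k$ such that $z|_S$ is sealed in $X$.

**Lemma 6.** *Under the local rule, the result costs no more than any safe peelable assignment $z$.*

**Proof.** We show by induction that $c(\alpha_C)\le c(z|_C)$ for every cluster $C$. This holds for singletons because $z$ is safe. Otherwise choose $S$ for $X=C$. By Lemmas 4 and 5, $(z|_S)^C$ is a safe candidate. By induction, it costs at most $c(z|_C)$. Summing over the maximal clusters completes the proof. ∎

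An optimal assignment need not be peelable. The next proof shows that, within a cluster, it becomes peelable once a bounded number of its values are guessed.

**Proof of Theorem 5.** Under the exact rule, the result is safe and is optimal on each maximal cluster. Hence it is optimal. It remains to compute $z=\alpha_C$ for a new cluster $C$.

For each $Q\subseteq C$ with $|Q|\le k^2$, and each assignment $\gamma$ of $Q$, form a system $I_\gamma$ as follows. Its cells are those of $C$. A cell $v\in Q$ keeps only the values $\gamma(v)$ and $\bot$. The patterns are the original patterns that lie in $C$ and agree with $\gamma$.

This system is exclusive, and its safe assignments are safe in the original system. Run the procedure with the local rule on every $I_\gamma$, and keep the cheapest result. This takes polynomial time. By Lemma 6, we obtain $z$ provided that $z$ is a peelable assignment of some $I_\gamma$.

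Fix $w\in\mathsf{core}(C)$. We construct $Q$ by the usual decision-tree argument for pairwise contradictory terms [4]. Start with $Q=\{w\}$. Say that a pattern lying in $C$ *survives* if it contains $(w,z(w))$ and agrees with $z|_Q$. While a survivor exists, choose one and add its cells to $Q$.

Since $z$ is safe, every survivor has a cell outside $Q$, and the chosen survivor does not survive the round. Any other survivor overlaps the chosen one at $w$, so the two disagree on some cell. That cell was outside $Q$ and is now added. Thus the number of cells outside $Q$ decreases for every remaining survivor. After at most $k-1$ rounds none remains, and $|Q|\le k^2$.

Put $\gamma=z|_Q$, and let $X\subseteq C$ be nonempty. We find a set $S$ as required for peelability in $I_\gamma$.

*Case $w\in X$.* No pattern of $I_\gamma$ contains $(w,z(w))$, so $S=\{w\}$ works.

*Case $w\notin X$.* Suppose that $z|_X$ were sealed in $C$ in the original system. By Lemmas 4 and 5, $(z|_X)^C$ would be safe. By (2), it would cost no more than $z$, so it would equal $z$. Then (1) would give $w\in X$, a contradiction.

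Hence some original pattern $E$ overlaps and agrees with $z|_X$. It does not lie in $X$, since $z$ is safe. Let $S$ be the set of its cells in $X$. By $(\ast)$, $z|_S$ is sealed in $X$ in the original system, and therefore also in $I_\gamma$. ∎

### 6.2 Blocks That May Be Left Empty

For the induction, we generalize the problem. A *marked query* is a query in which an arbitrary set of atoms is declared active. Attacks and triads are defined from this set as before. We allow atoms without arguments.

In an *instance* of a marked query, the relations of passive atoms are consistent. The *options* of an active block are its facts and the option of leaving it empty. Options have costs in $\mathbb N$, except that the empty option may cost $\infty$. Each active block has a designated *default* fact of cost $0$.

A *selection* consists of all passive facts and one option from each active block. A *solution* is a selection of finite cost that falsifies the query. The optimum is $\infty$ if there is no solution.

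To reduce $\mathsf{CHEAPEST}(q)$ to this problem, keep a cheapest fact in every passive block. In every active block, subtract the minimum cost from all costs, take a cheapest fact as the default, and let the empty option cost $\infty$. This lowers the costs of the remaining repairs by a common nonnegative amount. Approximation guarantees therefore carry back to the original problem.

An active atom $F$ is *rigid* if $A_F=\emptyset$, and *loose* otherwise.

**Lemma 7.** *Let $F$ be rigid. Reduce every $F$-block to its default fact, and let its empty option cost as much as its cheapest former non-default option. Solutions can be converted between the two instances in polynomial time without increasing their cost.*

**Lemma 8.** *For a marked query with at most $m\geq1$ active atoms, instances whose database is consistent have an $m$-approximation algorithm. They are solvable in polynomial time if the query has no triad.*

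Lemma 7 lets us assume that only the relations of loose atoms are inconsistent. Lemma 8 then settles queries without loose atoms.

### 6.3 Eliminating a Strong Component

Let $q$ be a marked query with no converging attack, at most $m$ active atoms, and at least one loose atom. Assume that only the relations of loose atoms are inconsistent. Put $\rho=1$ if $q$ has no triad, and $\rho=m$ otherwise.

In the attack graph restricted to the loose atoms, choose a strong component $\mathcal S$ with no outgoing edge. All $F\in\mathcal S$ have the same set $F^\boxplus$, which we call $K$. Define
$$Y=\bigcup_{F\in\mathcal S}A_F,\qquad q_0=\{G\in q: G\text{ meets }Y\},\qquad X=\mathsf{vars}(q_0)\setminus Y.$$
Then $\mathcal S\subseteq q_0$, and every variable shared by $q_0$ and $q\setminus q_0$ is in $X$.

**Lemma 9.**

- *(a) The set $Y$ is connected, and $X\subseteq K\subseteq Y\cup\mathsf{cl}(X)$.*
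- *(b) Every active $G\in q_0$ satisfies $K\subseteq G^\boxplus$ and $A_G\cap X=\emptyset$. If $G\notin\mathcal S$, then $G$ is rigid.*
- *(c) For every active $G\in q_0$, the closure of $\mathsf{key}(G)\cup X$ under $q_0$ contains $G^\boxplus\cap\mathsf{vars}(q_0)$.*

A *$q_0$-selection* is a selection for the relations of $q_0$. For a valuation $a$ of $X$, it *kills* $a$ if it admits no embedding of $q_0$ that extends $a$. Let $e(a)$ be the least cost of a $q_0$-selection that kills $a$, with $e(a)=\infty$ if there is none.

**Lemma 10.** *In polynomial time, one can find a $q_0$-selection $\mathbf s_a$ that kills $a$ and has finite cost at most $\rho\,e(a)$, or determine that $e(a)=\infty$.*

**Proof.** Let $L=K\cap\mathsf{vars}(q_0)$. This set contains $X$ and all variables of $\mathcal S$. A *candidate* is a valuation $b$ of $L$ that extends $a$ and extends to an embedding of $q_0$ in the database.

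For a candidate $b$, let $q_b$ be the marked query obtained by substituting $b$ in $q_0\setminus\mathcal S$. Its relations are consistent by Lemma 9(b). Let $p(b)$ be its optimum. By Lemma 9(c), the closure of the key of an active atom $G$ in $q_b$ contains $G^\boxplus\cap\mathsf{vars}(q_b)$. A triad of $q_b$ would therefore be a triad of $q$. By Lemma 8, we can either determine that $p(b)=\infty$ or find a solution of cost $\tilde p(b)\le\rho\,p(b)$. In the first case put $\tilde p(b)=\infty$.

Fix options for the blocks of $\mathcal S$. Call a candidate $b$ *live* if all facts $b(F)$, $F\in\mathcal S$, are chosen. The chosen facts and all facts of $q_0\setminus\mathcal S$ form a consistent set. By Lemma 9(b,c), two embeddings of $q_0$ in this set that extend $a$ and share an active fact agree on $L$. Hence:

> $(\dagger)$ Embeddings that extend distinct live candidates share no active fact.

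To kill $a$, we must destroy the embeddings of each live candidate by deleting active facts of $q_0\setminus\mathcal S$. By $(\dagger)$, these deletion problems involve disjoint sets of facts. Thus $e(a)$ is the minimum, over the options for $\mathcal S$, of their cost plus $\sum_{b\text{ live}}p(b)$.

We minimize this expression, with $\tilde p$ in place of $p$, by means of a system. Each block of $\mathcal S$ is a cell whose values are its options. Each candidate $b$ is a cell with the values *keep*, of cost $0$, and *pay*, of cost $\tilde p(b)$. Values of infinite cost are omitted. For each $b$ there is one pattern, which chooses all facts $b(F)$ with $F\in\mathcal S$ and gives $b$ the value *keep*.

If two distinct patterns overlapped and agreed, their candidates could be live together while sharing a fact. This contradicts $(\dagger)$. So the system is exclusive, and its width is at most $|\mathcal S|+1$. Apply Theorem 5, and combine the resulting options with the solutions for the candidates that receive *pay*. ∎

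The selections $\mathbf s_a$ may compete for the same blocks. The next lemma shows that their optimal costs nevertheless add up exactly.

Fix a selection $\mathbf t$ for the relations of $q\setminus q_0$. For a $q_0$-selection $\mathbf s$, let $\mathsf{ans}(\mathbf s)$ be the set of restrictions to $X$ of embeddings of $q$ in $\mathbf s\cup\mathbf t$. Let $\mathbf d$ be the $q_0$-selection that takes all defaults, and put $Z=\mathsf{ans}(\mathbf d)$.

**Lemma 11 (Additivity).**

1. *Given a $q_0$-selection $\mathbf s_a$ that kills $a$ for each $a\in Z$, one can compute in polynomial time a $q_0$-selection $\mathbf s$ with $\mathsf{ans}(\mathbf s)=\emptyset$ and cost at most $\sum_{a\in Z}c(\mathbf s_a)$.*
2. *Every $q_0$-selection $\mathbf s$ with $\mathsf{ans}(\mathbf s)=\emptyset$ costs at least $\sum_{a\in Z}e(a)$.*

**Proof.** We use two observations about active facts of $q_0$.

- (i) Changing the option in a block whose current fact is used by an embedding of $q$ adds nothing to $\mathsf{ans}$. This follows from Lemmas 3 and 9(b).
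- (ii) Two embeddings of $q$ in one selection that share such a fact agree on $X$. This holds because $X\subseteq K\subseteq G^\boxplus$ for every active $G\in q_0$.

*Item 1.* Start with $\mathbf s=\mathbf d$ and process each $a\in Z$ in turn. While some embedding in $\mathbf s\cup\mathbf t$ extends $a$, it uses an active fact of $q_0$ that is absent from $\mathbf s_a$. Give that fact's block the option it has in $\mathbf s_a$. This reduces the number of blocks on which $\mathbf s$ and $\mathbf s_a$ differ, so $a$ eventually leaves $\mathsf{ans}(\mathbf s)$. By (i), nothing ever enters this set. Every final option is a default or comes from some $\mathbf s_a$, which gives the cost bound.

*Item 2.* Let $M$ be the set of blocks in which $\mathbf s$ has a non-default option. For $T\subseteq M$, let $\mathbf s[T]$ be the result of resetting the blocks of $T$ to their defaults. Resetting never increases the cost, so we may assume that
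$$\mathsf{ans}(\mathbf s[T])\neq\emptyset\qquad\text{for every nonempty }T\subseteq M. \tag{3}$$
For a block $\beta\in M$, every embedding in $\mathbf s[\{\beta\}]\cup\mathbf t$ uses the default fact of $\beta$. By (ii) and (3), $\mathsf{ans}(\mathbf s[\{\beta\}])$ has exactly one element. Call it the *colour* of $\beta$.

*Claim.* If an embedding $\theta$ in $\mathbf s[T]\cup\mathbf t$ uses the default fact of $\beta\in T$, then $\theta|_X$ is the colour of $\beta$.

To prove the claim, shrink $T$ so that $\theta$ uses the default of every block in $T$. Let $a$ be the colour of $\beta$. Choose a maximal set $U$ with $\beta\in U\subseteq T$ and $\mathsf{ans}(\mathbf s[U])=\{a\}$. Let $\mu$ be an embedding in $\mathbf s[U]\cup\mathbf t$.

If $\mu$ used a fact from a block in $T\setminus U$, then by (i) and (3) we could add that block to $U$. So it does not, and $\mu$ is also an embedding in $\mathbf s[T]\cup\mathbf t$. Since $\mathsf{ans}(\mathbf s)=\emptyset$, it uses the default of some block in $U$. So does $\theta$. By (ii), $\theta|_X=\mu|_X=a$, which proves the claim.

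Now let $a\in Z$, and let $T_a$ consist of the blocks of $M$ whose colour is not $a$. Every embedding in $\mathbf s[T_a]\cup\mathbf t$ uses the default of a block in $T_a$. By the claim, $a\notin\mathsf{ans}(\mathbf s[T_a])$.

Since $a\in Z$, the query $q\setminus q_0$ has an embedding in $\mathbf t$ that is compatible with $a$. Hence $\mathbf s[T_a]$ kills $a$. Its cost is the cost of $\mathbf s$ on the blocks of colour $a$, which is therefore at least $e(a)$. Sum over $a\in Z$. ∎

**The reduction.** Obtain a marked query $q'$ from $q$ by declaring all atoms of $q_0$ passive and adding one new active atom $N(\underline X)$. All positions of $N$ are key positions. Retaining the atoms of $q_0$ preserves their functional dependencies.

The new instance keeps the facts of $\mathbf d$ for the relations of $q_0$, and leaves the other relations unchanged. It has a fact $N(a)$ for every valuation $a$ of $X$ over the active domain. Deleting this fact costs $c(\mathbf s_a)$, with $\mathbf s_a$ from Lemma 10, or $\infty$ if $e(a)=\infty$.

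**Lemma 12.** *The new optimum is at most $\rho$ times the old one. Every new solution can be converted in polynomial time into an old solution of no greater cost.*

**Proof.** A new selection with part $\mathbf t$ falsifies $q'$ exactly when it omits $N(a)$ for every $a$ in the set $Z$ determined by $\mathbf t$. Given an old solution $\mathbf s\cup\mathbf t$, keep $\mathbf t$ and omit exactly these facts. By Lemmas 10 and 11(2), the omissions cost at most $\rho\,c(\mathbf s)$. The conversion in the other direction is Lemma 11(1). ∎

**Lemma 13.** *The marked query $q'$ has no converging attack. Its loose atoms are those of $q$ outside $\mathcal S$. If $q$ has no triad, then neither has $q'$.*

**Example 4.** For the query of Example 2, we have $\mathcal S=\{R,S\}$, $Y=\{x,y\}$, and $X=\{u,v\}$. For each pair of values of $u$ and $v$, an exclusive system finds the cheapest way to falsify $\{R,S,T\}$. The remaining active atoms are $U(\underline u,0)$, $N(\underline{u,v})$, and $V(\underline v,0)$. Lemma 8 finishes the computation with a minimum cut.

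### 6.4 The Proof of Theorem 4

Pass to a marked query and apply Lemma 7 to all rigid atoms. While a loose atom remains, apply the reduction of Section 6.3.

By Lemma 13, the hypotheses on the query persist and the number of loose atoms decreases. The number of active atoms does not increase. The relations of $q_0$ and $N$ are consistent in the new instance, so it remains true that only loose atoms have inconsistent relations.

After at most $m$ rounds, the database is consistent. Apply Lemma 8, and convert the solution back by Lemmas 12 and 7. There are a constant number of stages, each taking polynomial time. Each round and the final step lose a factor of at most $m$. If $q$ has no triad, they lose nothing. ∎

## 7 Conclusion

For self-join-free conjunctive queries, the attack graph also governs how hard it is to find the best counterexample. Certainty depends on whether the attacker's key determines the attacked key along cycles. Optimization depends on the converse dependency along every attack between active atoms, together with the absence of triads.

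We have not determined the best approximation ratios, either for queries whose only obstruction is a triad or for queries with converging attacks but no strong cycle. We also do not know whether the dependence on $k$ in Theorem 5 can be removed from the exponent of the running time.

## A Proofs for Section 4

These proofs apply equally to marked queries.

### A.1 Proof of Lemma 1

(a) The atom $G$ has a variable outside $W$, so it has a key variable outside $W$. All its variables outside $W$ lie in $P$.

(b) Let $P$ be a $W$-component that intersects $F^\boxplus$. By (a), the complement of $P$ is closed. It does not contain $F^\boxplus$, so it does not contain $\mathsf{key}(F)$. Thus $F$ meets $P$, and there is at most one such component.

(c) The set $F^+\cup A_F$ contains all variables of $F$, and of every atom that meets $A_F$. Any other atom whose key lies in this set has its key in $F^+$, and hence all its variables in $F^+$. So the set is closed and contains $F^\boxplus$.

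(d) If the closure does not contain $\mathsf{key}(F)$, then it is also the closure of $U$ under $q_0\setminus\{F\}$. By (a), the complement of $A_F$ is closed under all atoms other than $F$. It therefore contains the closure, a contradiction. ∎

### A.2 Proofs of Lemmas 2 and 3

For Lemma 2, an atom that meets $P$ has all its variables in $P\cup W$, where the new valuation equals $\theta$. On all other atoms it equals $\mu$.

For Lemma 3, let $\mu$ be an embedding in $\mathbf s'$. If $\mu(G)\in\mathbf s$, take $\mu$ itself. Otherwise $\theta$ and $\mu$ agree on $\mathsf{key}(G)$. Both embed $q\setminus\{G\}$ in $\mathbf s$, so they agree on $G^+$. Splice $\theta$ on $A_G$ with $\mu$ elsewhere. The result maps $G$ to $\theta(G)$, and maps every other atom into $\mathbf s$. ∎

## B Proofs for Section 6

### B.1 Proof of Lemma 7

In an old solution, replace every non-default option of an $F$-block by the empty option. This gives a new solution of no greater cost.

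Conversely, let $\mathbf s$ be a new solution. Consider an $F$-block that it leaves empty, with default $f$ and cheapest former non-default option $o$. If $o$ is a fact, then $\mathbf s\cup\{o\}$ and $\mathbf s\cup\{f\}$ cannot both satisfy $q$. Otherwise the two embeddings would agree on $\mathsf{key}(F)$, hence on $F^+\supseteq\mathsf{vars}(F)$, and we would have $o=f$.

So one of the options $o$ and $f$ creates no embedding, and it costs at most $c(o)$. Make such a choice in every empty $F$-block. The choices do not interact, because an embedding uses only one $F$-fact. ∎

### B.2 Proof of Lemma 8

The task is to delete a cheapest set of active facts that intersects every embedding. This is a weighted hitting set problem with sets of size at most $m$, so it has an $m$-approximation algorithm [3].

Suppose there is no triad. The case without active atoms is trivial. Otherwise we use the following theorem of Tucker [20].

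> Let $\mathcal R$ be a family of subsets of a finite set. Suppose the set has no linear order in which all members of $\mathcal R$ are intervals. Then it has three elements such that every two are linked by a chain of members of $\mathcal R$, none of which contains the third.

Here a chain links two elements if its first member contains one, its last member contains the other, and consecutive members intersect.

For each connected set $P$ of variables, let $R_P$ be the set of active atoms $F$ with $F^\boxplus\cap P\ne\emptyset$. Suppose that a chain $R_{P_1},\dots,R_{P_n}$ links $F$ and $G$ and avoids $H$. Each $P_j$ lies in an $H^\boxplus$-component. By Lemma 1(b), these components are all the same, and both $F$ and $G$ meet it. So three elements as in Tucker's theorem would form a triad.

Hence the active atoms have an order $F_1,\dots,F_\ell$ in which every $R_P$ is an interval. In particular, for $i<j<h$, no $F_j^\boxplus$-component is met by both $F_i$ and $F_h$.

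Build a digraph on the active facts, a source, and a sink. For each embedding $\theta$, add the arcs of the path from the source through $\theta(F_1),\dots,\theta(F_\ell)$ to the sink. We show that every source-to-sink path $f_1,\dots,f_\ell$ comes from an embedding.

Some embedding uses $f_1$. Suppose that $\mu$ uses $f_1,\dots,f_j$, and let $\theta$ use $f_j$ and $f_{j+1}$. The database is consistent, so $\mu$ and $\theta$ agree on $F_j^\boxplus$. Let $P$ be the $F_j^\boxplus$-component met by $F_{j+1}$, or $\emptyset$ if there is none. None of $F_1,\dots,F_j$ meets $P$. Splicing $\theta$ on $P$ with $\mu$ elsewhere gives an embedding that uses $f_1,\dots,f_{j+1}$.

The solutions are therefore exactly the finite-cost sets of facts that separate the source from the sink. A cheapest one can be found by a maximum flow computation. ∎

### B.3 Proof of Lemma 9

(a) If $F,G\in\mathcal S$ and $F$ attacks $G$, then $G$ meets both $A_F$ and $A_G$. So $A_F\cup A_G$ is connected, and hence $Y$ is connected.

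A variable $x\in X$ occurs in an atom that meets $A_F$ for some $F\in\mathcal S$. Since $x\notin A_F$, we have $x\in F^+\subseteq K$.

The set $Y\cup\mathsf{cl}(X)$ contains all variables of $q_0$. An atom outside $q_0$ whose key lies in this set has its key in $\mathsf{cl}(X)$. So the set is closed, and it contains $K$.

(b) For $G\in\mathcal S$, we have $G^\boxplus=K$ and $A_G\subseteq Y$. Any other active $G\in q_0$ is attacked by an atom of $\mathcal S$. The attack is not converging, so $K\subseteq G^\boxplus$. By the choice of $\mathcal S$, the atom $G$ is rigid, so $A_G=\emptyset$.

(c) Let $U$ be the stated closure, and put $W=U\cup(\mathsf{vars}(q)\setminus Y)$. The set $W$ contains all variables of the atoms outside $q_0$. Since $X\subseteq U$, we have $W\cap\mathsf{vars}(q_0)=U$, so $W$ is also closed under $q_0$. Therefore $G^\boxplus\subseteq W$. Intersect both sides with $\mathsf{vars}(q_0)$. ∎

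### B.4 Proof of Lemma 13

The atom $N$ has no non-key position. Thus it is rigid, it changes no closure, and $N^\boxplus=\mathsf{cl}(X)$. Its only effect on adjacency is to make the variables of $X$ pairwise adjacent.

**Attacks.** Let $H$ be an active atom outside $q_0$. If $A_H\cap X=\emptyset$, then $A_H$ is the same in $q'$ as in $q$, and $H$ does not attack $N$. Otherwise, we show that
$$X\setminus H^+\subseteq A_H\qquad\text{and}\qquad\mathsf{key}(H)\subseteq K. \tag{4}$$

*Case $Y\cap H^+=\emptyset$.* Every variable of $X$ is adjacent to a variable of the connected set $Y$. As $A_H$ intersects $X$, it contains $Y$ and all of $X\setminus H^+$. So $H$ attacks the atoms of $\mathcal S$. These attacks are not converging, which gives $\mathsf{key}(H)\subseteq K$.

*Case $H^+$ intersects $A_F$ for some $F\in\mathcal S$.* The set $\mathsf{key}(H)$ is disjoint from $Y$, so Lemma 1(d) gives $\mathsf{key}(F)\subseteq H^+$. Hence $X\subseteq K\subseteq H^\boxplus$, and Lemma 1(c) gives $X\setminus H^+\subseteq A_H$. Moreover, $\mathsf{key}(F)$ is disjoint from $A_H$, while its closure $K$ intersects $A_H$. Lemma 1(d) now gives $\mathsf{key}(H)\subseteq K$.

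By (4), $A_H$ is again unchanged. Also, by Lemma 9(a),
$$\mathsf{key}(H)\subseteq K\setminus Y\subseteq\mathsf{cl}(X)=N^\boxplus,$$
so the attack from $H$ to $N$ is not converging. Attacks among the remaining old active atoms are unchanged. This proves the first two assertions.

**Triads.** Fix $F\in\mathcal S$, and let $W$ be closed. By Lemma 1(b), the set $X\setminus W\subseteq K\setminus W$ is empty or lies in one $W$-component of $q$, which $F$ meets. So $q$ and $q'$ have the same $W$-components, and a component met by $N$ is also met by $F$. In particular, a triad of $q'$ without $N$ is a triad of $q$.

Suppose that $N,G,H$ form a triad of $q'$. We show that $F,G,H$ form a triad of $q$. The conditions for $G^\boxplus$ and $H^\boxplus$ follow from the previous paragraph.

Let $P$ be the $\mathsf{cl}(X)$-component met by $G$ and $H$. It contains a variable of $G$, which is outside $Y$. Every neighbour of a variable of $Y$ lies in $X\cup Y$, and $P$ avoids $X$. Since $P$ is connected, it also avoids $Y$. By Lemma 9(a), $P$ then avoids $K=F^\boxplus$. So $G$ and $H$ meet a common $F^\boxplus$-component, as required. ∎
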